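# Marginalization of squared tensor trains: a sharp accuracy threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared tensor-train (TT) filters fit a TT to the square root of a density, integrate out the previous state, and then take a square root again. We ask whether a low-rank root survives this cycle, and show that the answer depends on the accuracy through a sharp threshold. If a non-negative TT has rank $s$ at the bond where variables are integrated out, the root of the marginal can be approximated to relative error $(\sqrt s-1)/(\sqrt s+1)$ with no rank growth. Every smaller $L^2$ error can require rank $\exp(m^c)$, although the original TT has $m+1$ variables and rank at most $m$. This holds for every variable ordering and every binary dimension tree. For a single binary variable the threshold is $3-2\sqrt2$. The result follows from a general theorem: for any continuous, positively homogeneous pointwise operation of degree one, approximations of polynomial rank are in the worst case no better than the best linear combination of the inputs. We also construct a state-space model on which the unsquared TT filter is exact at polynomial rank, while the third step of the squared filter needs rank $\exp(m^c)$ to fit its target to a fixed accuracy.

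## 1. Introduction

Consider a state-space model with transition density $f$, likelihood $g$ and unknown parameter $\theta$. The posterior density of the parameter and the two latest states obeys the recursion

$$
p_t(x_t,\theta,x_{t-1})\;\propto\; f(x_t|x_{t-1},\theta)\,g(y_t|x_t,\theta)\int p_{t-1}(x_{t-1},\theta,x_{t-2})\,\mathrm dx_{t-2}. \tag{1}
$$

Zhao and Cui (2024) give two ways to run (1) with tensor trains. Their Algorithm 1 fits a TT to the density. Their Algorithm 2 fits a TT to its square root and squares the result, following Cui and Dolgov (2022). The second version keeps densities non-negative and provides transport maps for sampling.

For Algorithm 1, the effect of (1) on ranks is simple: products multiply ranks, and integration does not increase them. For Algorithm 2, products behave in the same way, but integration becomes a nonlinear operation on roots.

### 1.1 The marginalization problem

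Let $\phi(x,z)\ge0$ be the root of a density, where $x=(x_1,\dots,x_m)$ is retained and $z$ is integrated out. The next step of the squared filter needs

$$
h(x)=\Big(\int\phi(x,z)^2\,\mathrm dz\Big)^{1/2}. \tag{2}
$$

*If $\phi$ is a TT of low rank, how well can $h$ be approximated by a TT of low rank?*

**Example 1 (One binary variable).** For $z\in\{1,2\}$ we have $h=(\phi_1^2+\phi_2^2)^{1/2}$ and $h\le\phi_1+\phi_2\le\sqrt2\,h$. A multiple of $\phi_1+\phi_2$ therefore approximates $h$ to relative error $3-2\sqrt2\approx0.1716$, with no increase in rank. One might expect a moderate increase in rank to improve on this. We show that an error of $0.17$ can already require superpolynomial rank.

### 1.2 Related work and our contributions

Upper bounds on TT ranks are known for Sobolev functions (Griebel and Harbrecht, 2023) and for Gaussian densities (Rohrbach et al., 2022). Zhao and Cui (2024, Section 4.2) apply the former to their Algorithm 1. For Algorithm 2 they identify the root of the marginal as the part needing further analysis, and they assume that an accurate fit is available. Ajgl and Straka (2025) examine rank and positivity problems in TT filters numerically. Pointwise roots and absolute values are also computed in other settings by iterations with rank truncation (Espig et al., 2020), whose efficiency depends on the result being compressible.

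The closest lower bounds concern exact representation. Glasser et al. (2019), Loconte et al. (2025) and Wang and Van den Broeck (2025) show that a simple sum of squares can be exponentially expensive to write as one real square. These results allow arbitrary signs in the root, but give no bound at a fixed tolerance. In quantum information, Hayden et al. (2023) give small classical distributions for which marginalization increases the entanglement entropy of the root. Grover and Fisher (2015) study how the entanglement of random states changes under the absolute value. To our knowledge, no superpolynomial rank bound for (2) at a fixed error was known.

Our first contribution is the exact threshold for (2). Let $s$ be the rank of $\phi$ between $x$ and $z$, and put

$$
\epsilon_s=\frac{\sqrt s-1}{\sqrt s+1}.
$$

Relative error $\epsilon_s$ is always attainable without rank growth (Proposition 1). For each $\epsilon<\epsilon_s$, there are strictly positive trigonometric polynomials $\phi$ of TT rank at most $m$ for which error $\epsilon$ requires rank above $\exp(m^c)$, where $c=c(s,\epsilon)>0$ (Theorem 10). Reordering the variables or changing the dimension tree does not help.

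Our second contribution determines the threshold for every continuous, positively homogeneous operation of degree one on a closed convex cone. It equals the uniform distance from the operation to the linear functions (Theorem 9). In particular, only the linear operations in this class preserve approximability at polynomial rank.

These bounds concern approximation of the non-negative root, which is the function that Algorithm 2 fits. Section 5.3 shows that roots with other signs can do better.

Three ingredients of the proof are familiar. We bound operator norms by a fourth moment. We use a polynomial built on a graph to handle all trees, as do Loconte et al. (2025). We amplify small errors by tensor powers, as do Schuch et al. (2008) and Soleimanifar and Wright (2022). The new steps are an isometry that turns trigonometric approximation into low-rank approximation, and a construction of extremal trigonometric polynomials based on Runge's theorem.

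### 1.3 Outline

Section 2 gives the upper bounds. Section 3 reduces the lower bounds to a problem about trigonometric polynomials, and Section 4 solves that problem. Section 5 combines the two and applies the result to sequential learning. Two auxiliary lemmas are proved in Appendix A.

### 1.4 Notation

Functions are defined on Cartesian products with product measures. We write $\|\cdot\|$ for the $L^2$ norm, $\operatorname{dist}$ for the associated distance, and $|\cdot|$ for the Euclidean norm. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the uniform probability measure.

An $\mathbb R^s$-valued TT is a product

$$
\Phi(x)=\mathsf H_1(x_1)\cdots\mathsf H_m(x_m)
$$

of square-integrable cores $\mathsf H_k(x_k)\in\mathbb R^{r_{k-1}\times r_k}$, with $r_0=1$ and $r_m=s$. Its rank is $\max_{0<k<m}r_k$.

A *cut* divides the variables into two groups. A function has rank at most $R$ across a cut if it is a sum of at most $R$ products of a function of one group and a function of the other. Let $\mathcal M_R$ consist of the complex-valued $\psi\in L^2$ with the following property: for every set $I$ of at least two variables, $\psi$ has rank at most $R$ across some cut that leaves at least $|I|/3$ members of $I$ on each side.

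The class $\mathcal M_R$ contains the TTs of rank at most $R$ in every ordering. It also contains the hierarchical tensors of rank at most $R$ on every binary dimension tree. To see this, descend from the root, always choosing the child containing more of $I$, and stop at the first node containing at most $2|I|/3$ members. Fixing some variables of a function in $\mathcal M_R$ gives, almost everywhere, a function in $\mathcal M_R$.

Finally, $\mathcal T_L$ is the space of trigonometric polynomials of degree at most $L$ in each variable, and $\Pi_L$ is the orthogonal projection onto it.

## 2. Upper bounds

### 2.1 Approximating the root of a marginal

We first extend Example 1 to any block $z$ at the end of a TT.

**Proposition 1.** *Let $\phi(x,z)\ge0$ be a TT of rank $r$ whose rank between $x$ and $z$ is at most $s$. There is a non-negative TT $\psi(x)$ of rank at most $r$ with $|h-\psi|\le\epsilon_s h$ pointwise.*

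*Proof.* Write $\phi(x,z)=\Phi(x)\cdot b(z)$, where $\Phi$ is a TT of rank at most $r$ and $b$ has at most $s$ orthonormal components. Then $h=|\Phi|$. The function

$$
\ell(x)=\int\phi(x,z)\,|b(z)|\,\mathrm dz
$$

is linear in $\Phi$, so it has rank at most $r$. From $0\le\phi\le h|b|$ we get $h^2\le h\ell$. The Cauchy–Schwarz inequality gives $\ell\le\sqrt s\,h$. Take $\psi=2\ell/(1+\sqrt s)$. ∎

Any accuracy can be reached at a cost exponential in $r$, without smoothness assumptions.

**Proposition 2.** *Let $\phi$ be a TT of rank $r$ and let $0<\epsilon<1$. There is a TT $\psi$ of rank at most $(3\sqrt m/\epsilon)^r$ with $\|h-\psi\|\le\epsilon\|h\|$.*

*Proof.* Put $\eta=\epsilon/\sqrt m$. At the $k$-th bond write $\phi=a(x_{\le k})\cdot b(x_{>k},z)$, where $b$ has at most $r$ orthonormal components. Round the direction of $a$ to an $\eta$-net of the unit sphere with at most $(3/\eta)^r$ points. This changes $\phi$, and hence $h$, by at most $\eta\|h\|$ in norm. The modified $h$ is a sum of one product for each net point. The TT-SVD bound (Oseledets, 2011; for functions, Bigoni et al., 2016) gives a TT of this rank whose squared error is at most the sum of the squared errors at the $m-1$ bonds. ∎

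A superpolynomial lower bound therefore needs an input rank that grows with $m$.

### 2.2 Homogeneous operations

**Assumption 1.** *The set $\mathcal C\ne\{0\}$ is a closed convex cone in $\mathbb R^s$. The function $F:\mathcal C\to\mathbb R$ is continuous, and $F(\lambda\mathbf a)=\lambda F(\mathbf a)$ for all $\lambda\ge0$.*

Define

$$
\epsilon_F=\min_{\mathbf c\in\mathbb R^s}\ \max_{\mathbf a\in\mathcal C,\ |\mathbf a|=1}|F(\mathbf a)-\mathbf c\cdot\mathbf a|.
$$

If $\Phi$ is a $\mathcal C$-valued TT and $\mathbf c$ is a minimizer, then $\mathbf c\cdot\Phi$ has no larger rank than $\Phi$, and

$$
\|F(\Phi)-\mathbf c\cdot\Phi\|\le\epsilon_F\|\Phi\|. \tag{3}
$$

For example, $\epsilon_F=1$ for the absolute value on $\mathbb R$, and $\epsilon_F=1/2$ for the clipping function $\max(a,0)$.

For $F(\mathbf a)=|\mathbf a|$ on $\mathbb R_+^s$ we have $\epsilon_F=\epsilon_s$. The choice $c_i=2/(1+\sqrt s)$ gives the upper bound. Conversely, testing at the coordinate vectors and on the diagonal gives $\sqrt s\,(1-\epsilon_F)\le1+\epsilon_F$.

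## 3. Reduction to trigonometric approximation

We construct an isometry that maps $\mathcal T_L$ to TTs of polynomial rank, and maps its orthogonal complement to functions almost orthogonal to all of $\mathcal M_R$.

### 3.1 A single block

Let $k\ge4$ and $K=\binom k2$. A *block* consists of the $k+K$ variables $u_i\in\mathbb T$, for $1\le i\le k$, and $v_{ij}=v_{ji}\in\mathbb T$, for $i<j$. Define

$$
w=\sum_{i<j}e^{\mathrm i(u_i+u_j+v_{ij})}.
$$

The $K$ summands are independent and uniform on the unit circle. We identify $\mathbb C$ with $\mathbb R^2$ and write $\xi\cdot w$ for the real inner product.

**Lemma 3.** *There is an absolute constant $\gamma>0$ such that, for $1\le|\xi|\le2$ and every $\psi\in\mathcal M_R$ on a block,*

$$
|\langle\psi,e^{\mathrm i\xi\cdot w}\rangle|\le\sqrt R\,e^{-\gamma k}\|\psi\|.
$$

*Proof.* Choose a cut across which $\psi$ has rank at most $R$ and which divides the indices of the $u_i$ into sets $I_1,I_2$ of size at least $k/3$. For fixed $v$, regard $e^{\mathrm i\xi\cdot w}$ as the kernel of an operator $E_v$ between functions of $u_{I_1}$ and functions of $u_{I_2}$. Let $u'$ be an independent copy of $u$. Expanding the trace, the summands with both indices on one side cancel, and

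$$
\|E_v\|_{\rm op}^4\le\operatorname{tr}\big[(E_vE_v^*)^2\big]
=\mathbb E_{u,u'}\exp\Big(\mathrm i\,\xi\cdot\!\!\sum_{i\in I_1,\,j\in I_2}\!\!e^{\mathrm iv_{ij}}(e^{\mathrm iu_i}-e^{\mathrm iu_i'})(e^{\mathrm iu_j}-e^{\mathrm iu_j'})\Big).
$$

The average over $v$ is $\mathbb E\prod_{i\in I_1,j\in I_2}J_0(|\xi|D_iD_j)$. Here $J_0$ is the Bessel function, and the variables $D_i=|e^{\mathrm iu_i}-e^{\mathrm iu_i'}|$ are independent and identically distributed. Since $|J_0(t)|<1$ for $t\ne0$,

$$
\lambda_0=\max_{1\le t\le2}\mathbb E|J_0(tD_1D_2)|<1.
$$

Keeping only the factors along a matching of size at least $k/3$ gives $\mathbb E_v\|E_v\|_{\rm op}^4\le\lambda_0^{k/3}$.

For fixed $v$, the kernel $\psi(\cdot,v)$ has rank at most $R$, so its nuclear norm is at most $\sqrt R\,\|\psi(\cdot,v)\|$. By Hölder's inequality,

$$
|\langle\psi,e^{\mathrm i\xi\cdot w}\rangle|\le\sqrt R\;\mathbb E_v\big[\|\psi(\cdot,v)\|\,\|E_v\|_{\rm op}\big]\le\sqrt R\,\lambda_0^{k/12}\|\psi\|. \qquad ∎
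$$

For integers $L\ge1$ and $j$, put

$$
\rho_j(\zeta)=|\zeta|^{2L}e^{2\mathrm ij\arg\zeta}=\zeta^{L+j}\,\bar\zeta^{\,L-j},\qquad\zeta\in\mathbb C.
$$

This is a polynomial in $\zeta,\bar\zeta$ exactly when $|j|\le L$. Otherwise it has a singularity at the origin, which the plane waves of Lemma 3 detect.

**Lemma 4.** *Fix $L$ and $|j|>L$. There are $c_1,C_1>0$ such that, for all large $k$, some function $\chi$ on a block with $\|\chi\|=1$ satisfies*

$$
|\langle\rho_j(w),\chi\rangle|^2\ge c_1K^{-2L-1}\|\rho_j(w)\|^2,
\qquad
|\langle\psi,\chi\rangle|\le C_1\sqrt K\,e^{-\gamma k/2}\|\psi\|
$$

*for every $\psi\in\mathcal M_R$ with $R\le e^{\gamma k}$.*

*Proof.* The function $\rho_j$ is homogeneous and is not a polynomial. Its Fourier transform is therefore a homogeneous tempered distribution that is not supported at the origin. Its support is a cone, and so meets the annulus $1<|\xi|<2$. Hence there is a smooth $\tau$, compactly supported in that annulus, for which the Schwartz function

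$$
T(\zeta)=\int\tau(\xi)e^{\mathrm i\xi\cdot\zeta}\,\mathrm d\xi
$$

satisfies $\int_{\mathbb C}\rho_j\overline T\ne0$. By Lemma 13 and dominated convergence,

$$
\pi K\,\langle\rho_j(w),T(w)\rangle\to\int_{\mathbb C}\rho_j\overline T,
\qquad
\pi K\,\|T(w)\|^2\to\int_{\mathbb C}|T|^2.
$$

Take $\chi=T(w)/\|T(w)\|$. Expanding the moment gives $\|\rho_j(w)\|^2=\mathbb E|w|^{4L}\le(2L)!\,K^{2L}$, and the first inequality follows. Lemma 3 gives

$$
|\langle\psi,T(w)\rangle|\le\|\tau\|_{L^1}\sqrt R\,e^{-\gamma k}\|\psi\|,
$$

which yields the second. ∎

### 3.2 The embedding

Fix $d,L\ge1$, and put

$$
n=K^{2L+2},\qquad m_k=dn(k+K).
$$

For $m\ge m_k$, arrange the first $m_k$ variables of $\mathbb T^m$ into $dn$ consecutive blocks. Let $w_{i,\nu}$, for $i\le d$ and $\nu\le n$, be the corresponding copies of $w$, and let $W_i=\prod_{\nu=1}^n w_{i,\nu}$. For a scalar or vector function $G$ on $\mathbb T^d$, define

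$$
\mathcal EG=Z^{-1}\,|W_1\cdots W_d|^{2L}\;G(2\arg W_1,\dots,2\arg W_d), \tag{4}
$$

where $Z$ is the $L^2$ norm of $|W_1\cdots W_d|^{2L}$.

**Proposition 5.** *The map $\mathcal E$ has the following properties.*

*(a) It is a linear isometry. Under Assumption 1, if $P$ is $\mathcal C$-valued, then so is $\mathcal EP$, and $F(\mathcal EP)=\mathcal E(F(P))$.*

*(b) If $P$ is real with components in $\mathcal T_L$, then $\mathcal EP$ has components in $\mathcal T_{2L}$ and TT rank at most $2(2L+1)^dK^{2L}$.*

*(c) For fixed $G\in L^2(\mathbb T^d)$, as $k\to\infty$,*

$$
\|\mathcal EG-\psi\|^2=\|G-\Pi_LG\|^2+\|\mathcal E\Pi_LG-\psi\|^2+o(1)\,\|\psi\|, \tag{5}
$$

*uniformly over $m\ge m_k$, $R\le e^{\gamma k}$ and $\psi\in\mathcal M_R$.*

*Proof.* (a) The law of $w$ is rotation invariant and has no atom at zero. The angles in (4) are thus independent, uniform, and independent of the moduli. This gives the isometry. The other claims hold because the prefactor in (4) is non-negative.

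(b) The image of $e^{\mathrm i\mathbf j\cdot\vartheta}$ is $Z^{-1}\prod_{i,\nu}\rho_{j_i}(w_{i,\nu})$. If all $|j_i|\le L$, each factor lies in $\mathcal T_{2L}$ and is a sum of $K^{2L}$ products of univariate functions. The factors occupy consecutive disjoint blocks, so their product has complex TT rank at most $K^{2L}$. There are $(2L+1)^d$ such frequencies, and passing to real cores at most doubles the rank.

(c) Put $G^\perp=G-\Pi_LG$. After expanding the square, it suffices to prove $\langle\psi,\mathcal EG^\perp\rangle=o(1)\|\psi\|$. By (a) and truncation of the Fourier series, we may take $G^\perp=e^{\mathrm i\mathbf j\cdot\vartheta}$ with $|j_i|>L$ for some $i$.

Take $\chi$ from Lemma 4 for $j_i$. Let $Q_\nu$ be the orthogonal projection that acts on block $(i,\nu)$ by projecting onto $\chi$, and acts as the identity on the other variables. These projections commute, so $Q=\prod_{\nu=1}^n(1-Q_\nu)$ is an orthogonal projection. Fixing the other variables, applying Lemma 4 and integrating, we obtain

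$$
\|(1-Q)\psi\|\le\sum_{\nu=1}^n\|Q_\nu\psi\|\le C_1n\sqrt K\,e^{-\gamma k/2}\|\psi\|.
$$

On the other hand, $\mathcal EG^\perp$ is a unit vector that factors over the blocks, so

$$
\|Q\mathcal EG^\perp\|^2\le(1-c_1K^{-2L-1})^n\le e^{-c_1K}.
$$

Since $n$ is polynomial in $k$,

$$
|\langle\psi,\mathcal EG^\perp\rangle|\le\|(1-Q)\psi\|+\|\psi\|\,\|Q\mathcal EG^\perp\|=o(1)\|\psi\|. \qquad ∎
$$

Functions with $\|\psi\|>2\|G\|$ approximate $\mathcal EG$ worse than zero does. Therefore (5) implies

$$
\operatorname{dist}(\mathcal EG,\mathcal M_R)\ge\operatorname{dist}(G,\mathcal T_L)-o(1)\qquad\text{for }R\le e^{\gamma k}. \tag{6}
$$

**Example 2 (An explicit instance).** Take $d=L=1$, $m=m_k$, and

$$
\phi_1=(\operatorname{Re}W_1)^2,\qquad\phi_2=(\operatorname{Im}W_1)^2.
$$

This pair is proportional to $\mathcal E(1+\cos\vartheta,\,1-\cos\vartheta)$ and has rank $O(m^{2/5})$. The root $h$ of the marginal is proportional to $\mathcal EG$, where $G=(1+\cos^2\vartheta)^{1/2}$. Since $G$ has only even frequencies, $\Pi_1G$ is its mean $1.2160\ldots$, while $\|G\|^2=3/2$. Also $m\le k^{10}$. For large $k$, (6) shows that every approximation of $h$ with rank at most $\exp(\gamma m^{1/10})$ has relative error above $0.119$.

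## 4. Extremal trigonometric polynomials

To reach the sharp constant, we need a $\mathcal C$-valued $P$ with components in $\mathcal T_L$ for which $F(P)$ is as far from $\mathcal T_L$ as linear approximation permits. We build non-negative functions with almost disjoint supports, so that $F$ acts almost coefficient by coefficient on their linear combinations. We also arrange that prescribed combinations lie in $\mathcal T_L$, while the complementary ones are almost orthogonal to it.

### 4.1 Almost disjoint families

Fix $N\ge2$ and $\omega=e^{2\pi\mathrm i/N}$. A *family* is a tuple $A=(A_j)_{j\in\mathbb Z_N}$ of square-integrable functions on a torus. It is determined by its transform

$$
\widehat A_l=\sum_j\omega^{jl}A_j,\qquad l\in\mathbb Z_N.
$$

The distance between families $A$ and $B$ is $\max_l\|\widehat A_l-\widehat B_l\|$. It lies between $\max_j\|A_j-B_j\|$ and $N$ times that number.

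A family is *disjoint* if its members have disjoint supports and $\|A_j\|^2=1/N$ for all $j$. Its transform is then orthonormal.

The *convolution* of two families, on separate sets of variables, is

$$
(A*B)_j(x,x')=\sum_{i\in\mathbb Z_N}A_i(x)B_{j-i}(x').
$$

Its transform is $\widehat A_l\otimes\widehat B_l$. Convolution preserves disjointness and non-negativity. If $\nu$ families are each within $\eta$ of a disjoint family, their convolution is within $(1+\eta)^\nu-1$ of the convolution of those disjoint families.

Let $\Pi_+$ be the orthogonal projection onto the frequencies whose entries are all strictly positive. Both $\Pi_+$ and $\Pi_L$ act factor by factor on tensor products.

**Lemma 6.** *Let $\Lambda\subseteq\mathbb Z_N$ be non-empty and let $\eta>0$. For some $d$ there is a family $B$ of polynomials in $e^{\mathrm ix_1},\dots,e^{\mathrm ix_d}$, within $\eta$ of a disjoint family, such that*

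$$
\Pi_+\widehat B_l=\widehat B_l\quad(l\notin\Lambda),\qquad\|\Pi_+\widehat B_l\|\le\eta\quad(l\in\Lambda).
$$

*Proof.* First let $\Lambda=\{0\}$, and take $0<\lambda\le1/(2N)$. The union of the origin and the arc $\{e^{\mathrm ix}:\pi/N\le|x|\le\pi\}$ has connected complement in $\mathbb C$. By Runge's theorem there is a polynomial $p$ with $p(0)=1$ and $|p|\le\lambda$ on this arc.

Put $A_j(x)=p(\omega^{-j}e^{\mathrm ix})$. Let $A_j^0$ equal $A_j$ on the arc of length $2\pi/N$ centred at $2\pi j/N$, and zero elsewhere. Each $A_j$ has mean one, so

$$
M^2:=N\|A_0^0\|^2\ge N(1-\lambda^2)\ge1.
$$

The family $A^0/M$ is disjoint. Denote its transform by $e_l$. Then

$$
\|\widehat A_l/M-e_l\|\le\mu:=N\lambda/M\le\tfrac12.
$$

We rescale so that the error is orthogonal to $e_l$, by setting

$$
b_l=\widehat A_l\big/\langle\widehat A_l,e_l\rangle.
$$

Since $|\langle\widehat A_l/M,e_l\rangle-1|\le\mu$, we have $\langle b_l,e_l\rangle=1$ and $\|b_l\|^2\le1+4\mu^2$. For $l\ne0$ the mean of $b_l$ vanishes, so $\Pi_+b_l=b_l$. The mean of $b_0$ has modulus at least $N/(2M)=\mu/(2\lambda)$, so

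$$
\|\Pi_+b_0\|^2\le1+4\mu^2-\frac{\mu^2}{4\lambda^2}.
$$

Take $d=\lceil\lambda/\mu^2\rceil$, so that $\lambda\le d\mu^2\le\lambda+N^2\lambda^2$. Define $B$ by $\widehat B_l=b_l^{\otimes d}$. The functions $e_l^{\otimes d}$ form the transform of a disjoint family, and

$$
\|\widehat B_l-e_l^{\otimes d}\|^2=\|b_l\|^{2d}-1\le e^{4d\mu^2}-1,
\qquad
\|\Pi_+\widehat B_0\|^2\le e^{4d\mu^2-1/(4\lambda)}.
$$

Both bounds tend to zero with $\lambda$. This proves the case $\Lambda=\{0\}$.

Multiplying $B_j$ by $\omega^{-jl_0}$ gives the case $\Lambda=\{l_0\}$. For general $\Lambda$, convolve these families over $l_0\in\Lambda$, each with a sufficiently small tolerance. If $l\notin\Lambda$, then $\Pi_+$ fixes every factor of $\widehat B_l$. If $l\in\Lambda$, one factor has a small projection and the others have norm close to one. ∎

We next make the family non-negative. A frequency shift moves the boundary of the positive frequencies to the boundary of $\mathcal T_L$.

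**Lemma 7.** *Let $\Lambda=-\Lambda\subseteq\mathbb Z_N$ be non-empty and let $\eta>0$. There are $d,L\ge1$ and a family $S$ of non-negative trigonometric polynomials on $\mathbb T^d$, within $\eta$ of a non-negative disjoint family $S^0$, such that*

$$
\widehat S_l\in\mathcal T_L\quad(l\notin\Lambda),\qquad\|\Pi_L\widehat S_l\|\le\eta\quad(l\in\Lambda).
$$

*Proof.* Choose $\nu\ge1$ with $0.9^\nu\le\eta$. Then choose $\delta>0$ with

$$
(1+4N\delta)^\nu-1\le\eta,\qquad\sqrt{2/3}\,(1+3N\delta)\le0.9.
$$

Take $B$ and a nearby disjoint family $B^0$ from Lemma 6 with tolerance $\delta$. Choose real trigonometric polynomials $U_j$ with $|B_j|\le U_j\le|B_j|+\delta$. For $L$ larger than the degrees of all $U_j$ and $B_j$, put $\Omega(x)=\exp(-\mathrm i(L+1)\sum_ix_i)$ and

$$
\kappa_j=\sqrt{2/3}\,\big(U_j+\operatorname{Re}(\Omega B_j)\big),
\qquad
\kappa_j^0=\sqrt{2/3}\,\big(|B_j^0|+\operatorname{Re}(\Omega B_j^0)\big).
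$$

Both families are non-negative, and $\|\kappa_j-\kappa_j^0\|\le3\delta$. The $\kappa_j^0$ have disjoint supports. By the Riemann–Lebesgue lemma,

$$
\|\kappa_j^0\|^2\to\tfrac23\big(1+\tfrac12\big)\|B_j^0\|^2=1/N\qquad(L\to\infty).
$$

We can therefore fix $L$ so large that $\kappa$ is within $4N\delta$ of a non-negative disjoint family, obtained by rescaling the $\kappa_j^0$.

The transform of $\kappa$ is

$$
\widehat\kappa_l=\sqrt{2/3}\,\Big(\widehat U_l+\tfrac12\,\Omega\widehat B_l+\tfrac12\,\overline{\Omega\widehat B_{-l}}\Big).
$$

All frequencies of $\widehat B_l$ have entries in $\{0,\dots,L\}$, so $\Pi_L(\Omega\widehat B_l)=\Omega\,\Pi_+\widehat B_l$. Since $\Lambda=-\Lambda$, we get $\widehat\kappa_l\in\mathcal T_L$ for $l\notin\Lambda$. Comparison with the disjoint family $|B^0|$ gives $\|\widehat U_l\|\le1+2N\delta$. Thus, for $l\in\Lambda$,

$$
\|\Pi_L\widehat\kappa_l\|\le\sqrt{2/3}\,(1+2N\delta+\delta)\le0.9.
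$$

The $\nu$-fold convolution of $\kappa$ has all the required properties. ∎

### 4.2 Attaining the threshold

**Proposition 8.** *Suppose Assumption 1 holds and $0<\epsilon<\epsilon_F$. There are $d,L\ge1$ and $P:\mathbb T^d\to\mathcal C$, with components in $\mathcal T_L$, such that*

$$
\operatorname{dist}(F(P),\mathcal T_L)>\epsilon\|P\|.
$$

*Proof.* We first construct two lists of vectors with equal means but different averages of $F$. Lemma 14 gives unit vectors $\mathbf a_i\in\mathcal C$ and nonzero real weights $\sigma_i$ with

$$
\sum_i|\sigma_i|=1,\qquad\sum_i\sigma_i\mathbf a_i=0,\qquad\sum_i\sigma_iF(\mathbf a_i)=\epsilon_F. \tag{7}
$$

Let $\sigma_\pm$ be the sum of $|\sigma_i|$ over the weights of sign $\pm$. For a large integer $N_2$, form a list of length $N_2$ for each sign. It contains $n_i$ copies of $N_2|\sigma_i|\mathbf a_i/n_i$ for every weight of that sign, with the $n_i$ chosen so that $n_i/N_2\to|\sigma_i|/\sigma_\pm$. If $\sigma_\pm=0$, use a list of zeros.

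By (7), the two lists have exactly the same mean, and their averages of $F$ differ by $\epsilon_F$. The lengths of their entries tend to $\sigma_+$ and $\sigma_-$, respectively, as $N_2\to\infty$.

Take a rational $\alpha\in(0,1)$ with denominator $N_1$, and put $N=N_1N_2$. Define $\mathbf a:\mathbb Z_N\to\mathcal C$ by writing the positive list on $\alpha N_1$ of the residue classes modulo $N_1$, and the negative list on the others. Let $\Lambda$ consist of the nonzero multiples of $N_2$ in $\mathbb Z_N$.

For any function on $\mathbb Z_N$, the part of its Fourier expansion with frequencies in $\Lambda$ is its average on each residue class minus its overall mean. Hence $\mathbf a$ has no frequencies in $\Lambda$. Writing $F(\mathbf a(j))=\sum_lF_l\,\omega^{jl}$, we also have $\sum_{l\in\Lambda}|F_l|^2=\alpha(1-\alpha)\epsilon_F^2$. Therefore

$$
\frac{\sum_{l\in\Lambda}|F_l|^2}{N^{-1}\sum_j|\mathbf a(j)|^2}
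\;\longrightarrow\;
\epsilon_F^2\Big(\frac{\sigma_+^2}{1-\alpha}+\frac{\sigma_-^2}{\alpha}\Big)^{-1}\qquad(N_2\to\infty). \tag{8}
$$

The infimum of the bracket over $\alpha$ is $(\sigma_++\sigma_-)^2=1$. Fix $\alpha$ and $N_2$ so that the left side of (8) exceeds $\epsilon^2$.

Now apply Lemma 7 with tolerance $\eta$, and put

$$
P=\sum_j\mathbf a(j)S_j,\qquad P^0=\sum_j\mathbf a(j)S_j^0.
$$

Both take values in the convex cone $\mathcal C$. The components of $P$ lie in $\mathcal T_L$, because $P$ is a combination of the $\widehat S_l$ with $l\notin\Lambda$. Disjointness and homogeneity give

$$
\|P^0\|^2=\frac1N\sum_j|\mathbf a(j)|^2,
\qquad
F(P^0)=\sum_jF(\mathbf a(j))S_j^0=\sum_lF_l\widehat S_l^0.
$$

Let $\eta\to0$, with $N$ and $\mathbf a$ fixed. Then $\|P-P^0\|\to0$. Uniform continuity on the unit ball and homogeneity give, for each $\delta>0$, a constant $C_\delta$ with

$$
|F(\mathbf b)-F(\mathbf b')|\le\delta(|\mathbf b|+|\mathbf b'|)+C_\delta|\mathbf b-\mathbf b'|\qquad(\mathbf b,\mathbf b'\in\mathcal C).
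$$

Thus $\|F(P)-F(P^0)\|\to0$, even though $d$ and $L$ depend on $\eta$. By Lemma 7,

$$
\Big\|(1-\Pi_L)F(P)-\sum_{l\in\Lambda}F_l\widehat S_l^0\Big\|\to0. \tag{9}
$$

The $\widehat S_l^0$ are orthonormal, so $\operatorname{dist}(F(P),\mathcal T_L)^2/\|P\|^2$ tends to the left side of (8). A sufficiently small $\eta$ gives the result. ∎

## 5. Rank lower bounds

### 5.1 Sharp thresholds

We now show that (3) and Proposition 1 cannot be improved at polynomial rank.

**Theorem 9.** *Suppose Assumption 1 holds and $0<\epsilon<\epsilon_F$. There are $c>0$ and $L\in\mathbb N$ with the following property. For every sufficiently large $m$, there is a TT $\Phi:\mathbb T^m\to\mathcal C$ of rank less than $m$, with components in $\mathcal T_{2L}$, such that*

$$
\operatorname{dist}(F(\Phi),\mathcal M_R)>\epsilon\|\Phi\|\qquad\text{for }R=\exp(m^c).
$$

*Proof.* Fix $d$, $L$ and $P$ from Proposition 8. Given $m$, let $k$ be the largest integer with $m_k\le m$, and put $\Phi=\mathcal EP$. By Proposition 5, this function is $\mathcal C$-valued, has components in $\mathcal T_{2L}$, and has rank $O(K^{2L})$. This is less than $m$ for large $m$, because $m\ge K^{2L+3}$.

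Since $m<m_{k+1}=O(k^{4L+6})$, the choice $c=1/(4L+7)$ gives $R\le e^{\gamma k}$ for large $m$. Apply (6) to $G=F(P)$, using $F(\Phi)=\mathcal EG$ and $\|\Phi\|=\|P\|$. ∎

For instance, the absolute value of a TT of polynomial rank can be almost orthogonal to every function in $\mathcal M_R$.

**Theorem 10.** *Let $s\ge2$ and $0<\epsilon<\epsilon_s$. There is $c>0$ such that, for every sufficiently large $m$, some strictly positive TT $\phi$ on $\mathbb T^m\times\{1,\dots,s\}$ of rank at most $m$ satisfies*

$$
\operatorname{dist}(h,\mathcal M_R)>\epsilon\|h\|,
\qquad
h=\Big(\sum_{z=1}^s\phi(\cdot,z)^2\Big)^{1/2},\quad R=\exp(m^c).
$$

*Each $\phi(\cdot,z)$ is a trigonometric polynomial whose degree in each variable is bounded independently of $m$.*

*Proof.* Apply Theorem 9 to $F(\mathbf a)=|\mathbf a|$ on $\mathbb R_+^s$, and put $\phi(\cdot,z)=\Phi_z+\tau$ for a constant $\tau>0$. This increases the rank by at most one. The inequality in Theorem 9 is strict, so it persists for all sufficiently small $\tau$. ∎

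### 5.2 Consequences for sequential learning

**Corollary 11.** *Let $s,\epsilon,m,R$ be as in Theorem 10. There is a state-space model with $s$ hidden states and $m$ parameters whose posterior densities (1) satisfy the following for all observed data.*

*(a) The functions $p_1,p_2,p_3,\sqrt{p_1},\sqrt{p_2}$ are TTs of rank at most $sm^2$ in the ordering $(x_t,\theta,x_{t-1})$.*

*(b) $\operatorname{dist}(\sqrt{p_3},\mathcal M_R)>\epsilon$.*

*Proof.* Take $\phi$ from Theorem 10, with $\|\phi\|=1$. Let $\theta$ be uniform on $\mathbb T^m$, and let the states be independent with probabilities $f(z)=\|\phi(\cdot,z)\|^2$. At time one, observe $\theta$ with additive, state-dependent noise:

$$
g(y_1|x_1,\theta)=\phi(y_1-\theta,x_1)^2/f(x_1).
$$

Let the later observations be missing, so that their likelihoods are constant. Then

$$
p_1=\phi(y_1-\theta,x_1)^2f(x_0),\qquad
p_2=f(x_2)\,\phi(y_1-\theta,x_1)^2,\qquad
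p_3=f(x_3)\,h(y_1-\theta)^2f(x_2).
$$

Squaring at most squares a rank, and moving the variable $x_1$ to the front multiplies it by at most $s$. This proves (a). For (b), fix $x_2$ and $x_3$, apply Theorem 10, and sum the squared errors. The substitution $\theta\mapsto y_1-\theta$ acts on each coordinate separately and preserves $\mathcal M_R$. ∎

Thus Algorithm 1 of Zhao and Cui can represent all three steps exactly at polynomial rank. Algorithm 2 can represent the first two exactly, and then cannot fit its third target to error $\epsilon$ with rank $\exp(m^c)$. The same holds for a continuous state if each state is replaced by a unit interval.

Linear preconditioning with the posterior covariance (Zhao and Cui, 2024, Section 5.2) does not remove the obstruction. The function $h$ depends only on the phases $u_i+u_j+v_{ij}$. Under the density $h^2$, the $u_i$ are therefore independent, uniform, and independent of these phases. It follows that any two coordinates are independent. The covariance of $p_3$ is diagonal, and whitening only shifts and rescales individual coordinates.

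### 5.3 Hellinger error and the choice of signs

A fitted function $\psi$ is eventually squared, so the Hellinger distance between the normalized densities depends only on $|\psi|$:

$$
1-D_{\rm H}^2=\mathcal A(\psi):=\frac{\langle|\psi|,h\rangle}{\|\psi\|\,\|h\|}.
$$

The next result shows that squaring does not repair an optimal fit of $h$, although a root with different signs can be much better.

**Proposition 12.**

*(a) For every $\delta>0$, the examples of Theorem 10 can be chosen, with $\|h\|=1$, so that the following holds as $m\to\infty$. Any real functions $\psi\in\mathcal M_R$ with $\|h-\psi\|\le\operatorname{dist}(h,\mathcal M_R)+o(1)$ satisfy*

$$
\limsup\mathcal A(\psi)\le\frac{2s^{1/4}}{1+\sqrt s}+\delta.
$$

*(b) For every nonzero TT $\phi$ of rank $r$, there is a real TT $\psi$ of rank at most $r$ with $\mathcal A(\psi)\ge\sqrt{2/\pi}$.*

*Proof.* (a) In the proof of Proposition 8, take $N_2=s$. Let one list consist of the coordinate vectors multiplied by $s$, and the other of $s$ copies of $(1,\dots,1)$. Their means agree, and the left side of (8) is

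$$
\frac{\alpha(1-\alpha)(s-\sqrt s)^2}{\alpha s^2+(1-\alpha)s}.
$$

Its supremum over $\alpha$ is $\epsilon_s^2$. With $G=|P|$, we can thus make $\|\Pi_LG\|/\|G\|$ arbitrarily close to

$$
(1-\epsilon_s^2)^{1/2}=\frac{2s^{1/4}}{1+\sqrt s}.
$$

For these lists, $|\mathbf a(j)|$ is constant on residue classes, so $F_l=0$ outside $\Lambda\cup\{0\}$. By (9), for small $\eta$ the function $\Pi_LG$ is arbitrarily close to the non-negative function $F_0\widehat S_0^0$.

Normalize $\|G\|=1$, and let the constant $\tau$ in Theorem 10 tend to zero with $m$. Since $\mathcal E\Pi_LG\in\mathcal M_R$ for large $m$, identity (5) forces $\|\psi-\mathcal E\Pi_LG\|\to0$. Hence

$$
\langle\psi,h\rangle/\|\psi\|\to\|\Pi_LG\|.
$$

Finally, $\big\||\psi|-\psi\big\|$ is twice the distance from $\psi$ to the non-negative functions. Its upper limit is arbitrarily small for small $\eta$, which proves (a).

(b) We use the standard Gaussian projection argument. Write $h=|\Phi|$ as in the proof of Proposition 1, and put $\psi=\mathbf c\cdot\Phi$ for a standard Gaussian vector $\mathbf c$. Then $\psi\ne0$ almost surely, and

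$$
\mathbb E\langle|\psi|,h\rangle=\sqrt{2/\pi}\,\|h\|^2,\qquad\mathbb E\|\psi\|\le\|h\|.
$$

Some value of $\mathbf c$ therefore gives $\mathcal A(\psi)\ge\sqrt{2/\pi}$. ∎

For large $s$, an optimal fit of rank $\exp(m^c)$ to the non-negative root can thus produce a density that is almost singular to the target. A suitably signed root of the original rank always retains affinity above $0.79$.

## 6. Conclusion and further extensions

Marginalizing a squared TT with a non-negative root costs no rank at relative error $(\sqrt s-1)/(\sqrt s+1)$, and can cost stretched-exponential rank at every smaller error. The same dichotomy holds for all operations satisfying Assumption 1, with the threshold set by linear approximation. A polynomial rank guarantee for the fits in the squared filter must therefore use more than the ranks of the previous root and of the model.

Several questions remain. Our exponent $c$ depends on the accuracy, and we have not optimized it. Our construction accumulates small errors over many cuts, so it does not decide whether a single matrix unfolding can have superpolynomial rank growth at a fixed error. We also do not know whether the constant $\sqrt{2/\pi}$ in Proposition 12 can be improved by signed roots of polynomial rank. Finally, the lower bounds do not cover filters that carry a vector-valued root through the recursion, or that compose nonlinear transport maps.

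## Appendix A. Auxiliary lemmas

The first lemma is a case of the local central limit theorem.

**Lemma 13.** *For $K\ge5$, the sum of $K$ independent uniform points on the unit circle has a density $\varrho_K$ on $\mathbb C$. The functions $\pi K\varrho_K$ are uniformly bounded and tend to $1$ pointwise.*

*Proof.* The characteristic function is $J_0(|\xi|)^K$. It is integrable for $K\ge5$ because $J_0(t)=O(t^{-1/2})$. Fourier inversion gives

$$
\pi K\varrho_K(\zeta)=\frac1{4\pi}\int_{\mathbb R^2}J_0\big(|\xi|/\sqrt K\big)^K\,e^{-\mathrm i\xi\cdot\zeta/\sqrt K}\,\mathrm d\xi.
$$

On $|\xi|\le\sqrt K$, the integrand is bounded in modulus by $e^{-|\xi|^2/5}$ and tends to $e^{-|\xi|^2/4}$, whose integral is $4\pi$. The remaining integral is bounded by

$$
K\,\sup_{t\ge1}|J_0(t)|^{K-5}\int_{\mathbb R^2}|J_0(|\xi|)|^5\,\mathrm d\xi,
$$

which tends to zero. ∎

The second is the classical characterization of best uniform approximation (Cheney, 1966).

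**Lemma 14.** *Under Assumption 1, if $\epsilon_F>0$, there are finitely many unit vectors $\mathbf a_i\in\mathcal C$ and nonzero weights $\sigma_i$ satisfying (7).*

*Proof.* Let $\mathbf c$ be a minimizer in the definition of $\epsilon_F$, and put $e(\mathbf a)=F(\mathbf a)-\mathbf c\cdot\mathbf a$. Consider the compact set of vectors $\operatorname{sign}(e(\mathbf a))\,\mathbf a$, where $\mathbf a\in\mathcal C$ is a unit vector with $|e(\mathbf a)|=\epsilon_F$. Its convex hull contains zero. Otherwise, moving $\mathbf c$ slightly in a separating direction would reduce the maximal error.

Write zero as a finite convex combination of these vectors, and absorb the signs into the weights $\sigma_i$. This gives the first two identities in (7). The third follows from

$$
\sum_i\sigma_iF(\mathbf a_i)=\sum_i\sigma_ie(\mathbf a_i)=\epsilon_F. \qquad ∎
$$
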